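# Support sets of higher degree: a hierarchy of risk certificates for non-convex scenario optimization with constraint relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The scenario theory certifies a data-driven design by counting the observations needed to reproduce it. In non-convex optimization with constraint relaxation, this count can approach the sample size $N$ even when the risk is small. We replace reproduction by a weaker requirement: a polynomial of degree $d$ in the violation indicators must distinguish the solution from the designs that beat it on the retained observations. For i.i.d. scenarios and a fixed tie-break rule, we bound the risk in terms of the resulting count, without convexity or non-degeneracy. Degree zero gives exactly the theorem of Garatti and Campi. A positive degree can only lower the count, and costs essentially a factor of order $N^d$ in the confidence parameter. For fixed $d\ge1$, fixed confidence and counts proportional to $N$, a suitable tuning of the bound is optimal to first order. A companion result covers suboptimal designs. In an example with risk $0.1$, the earlier certificate tends to $1$, whereas the certificate of degree two tends to $0.1$.**

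## I. Introduction

In the scenario approach [1], one sample of the uncertainty serves both to compute a design and to certify it. Let $\delta_1,\dots,\delta_N$, the scenarios, be independent draws from a probability space $(\Delta,\mathcal D,\mathbb P)$, where $\mathbb P$ is unknown. This paper concerns the program

$$
\begin{aligned}
\min_{x\in\mathcal X,\ \xi_i\ge0}\quad & c(x)+\rho\sum_{i=1}^N\xi_i\\
\text{subject to:}\quad & f(x,\delta_i)\le\xi_i,\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

A design $x$ *violates* $\delta$ if $f(x,\delta)>0$, and $\rho>0$ sets the price of violations against the cost $c(x)$. The aim is to bound, from the scenarios alone, the value taken at the solution $x_N^*$ by the risk

$$V(x):=\mathbb P\{\delta:\ f(x,\delta)>0\}.$$

The convex case was treated in [3], within the wait-and-judge theory initiated in [2]. Garatti and Campi [4, Theorem 1] removed convexity by means of the general result of [5] (see also [6]). They proved that

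$$\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}\le\beta. \tag{2}$$

Here $s_N^*$ is the least size of a subsample that contains the violated scenarios and for which (1) still returns $x_N^*$. Moreover, $\epsilon(N)=1$ and, for $k<N$, $\epsilon(k)$ is the root in $(0,1)$ of

$$\binom Nk(1-v)^{N-k}=\frac\beta N\sum_{m=k}^{N-1}\binom mk(1-v)^{m-k}. \tag{3}$$

Calafiore [7] has since found the exact worst-case failure probability of every nondecreasing function of $s_N^*$, over a class of decision rules that contains (1). For the function in (3) it equals $\beta$. Further properties of the solution are certified in [8], [9], by counts that still include a subsample reproducing it.

What remains to be improved is therefore the count itself. In a convex program, strictly satisfied scenarios can be dropped without moving the solution. In a non-convex program they keep distant competitors away. Since each of them charges a competitor only a finite penalty, almost all may be needed. In the example of Section IV, $s_N^*/N\to1$ although every design has risk $0.1$.

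The main contribution of this paper is a hierarchy of complexities

$$s_N^*=s_{N,0}^*\ \ge\ s_{N,1}^*\ \ge\ s_{N,2}^*\ \ge\ \cdots,$$

with a risk bound for each of them under the assumptions of [4] (Theorem 1). At level $d$, the retained subsample may be won by other designs, provided that a polynomial of degree $d$ separates their violation patterns from that of the solution. Level zero is (2). Level $d$ costs essentially a factor of order $N^d$ in $\beta$, however many scenarios are retained and however many competitors remain. As a second contribution, we give a bound that holds for all designs at once, so that (1) need not be solved to global optimality (Theorem 2). We also show that, for fixed $d\ge1$ and $\beta$, and for complexities proportional to $N$, the price of the degree is optimal to first order (Theorem 3).

Several ingredients have precedents. Measuring the richness of the hypotheses preferred to the selected one is the idea of the luckiness framework [10]. Compression and Vapnik–Chervonenkis (VC) dimension are combined in [11] for general compression schemes, which require a union bound over the retained subsample. Our price for degree $d$ has the form of the price for $d$ retained points in the classical compression bound [12], although no compression scheme is constructed here. Rank arguments with triangular matrices are classical in extremal combinatorics [13], and interpolation on a finite population, followed by a limit, is used for scenario decisions in [7], [9]. The new step is Lemma 1, in which the matrix also carries a separating polynomial whose coefficients depend arbitrarily on the data.

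## II. Main Results

The setup is that of [4]. The set $\mathcal X$ and the real functions $c$ and $f$ are arbitrary, and ties are broken by a fixed total order on $\mathcal X$. As is customary, all events and random variables that we consider are assumed measurable.

Write $[N]=\{1,\dots,N\}$ and, for $K\subseteq[N]$, let

$$J_K(x):=c(x)+\rho\sum_{i\in K}\max\{f(x,\delta_i),0\}.$$

We write $y\prec_K x$ if $J_K(y)<J_K(x)$, or if the two values agree and the tie-break rule prefers $y$. The solution $x_N^*$ is the least element of $\mathcal X$ for $\prec_{[N]}$, and is assumed to exist. The *pattern* of $x$ is the vector $z(x)\in\{0,1\}^N$ with $z_i(x)=1$ exactly when $x$ violates $\delta_i$. The number of scenarios violated by $x_N^*$ is $q_N^*$. Finally,

$$\mathrm{kl}(u,v):=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v},\qquad \Phi_d(\gamma):=\sum_{j=0}^d\binom Nj\gamma^{-j}.$$

### A. Certifying the solution

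*Definition 1:* A *rival* of $x$ on $K\subseteq[N]$ is a design $y\prec_Kx$ that violates some $\delta_i$ with $i\notin K$. The set $K$ is a *$d$-support* of $x$ if:

(i) $K$ contains every $i$ with $z_i(x)=1$;

(ii) there is a real polynomial $p$ in $N$ variables, of degree at most $d$, such that $p(z(x))\ne0$ and $p(z(y))=0$ for every rival $y$ of $x$ on $K$.

The *complexity of degree $d$*, denoted by $s_{N,d}^*$, is the least size of a $d$-support of $x_N^*$. ⋆

Both $K$ and $p$ may be chosen after seeing the data, and $[N]$ is always a $d$-support. Two facts follow from the definition.

**(F1)** *Every superset $K'$ of a $d$-support $K$ of $x$ is a $d$-support of $x$.* Indeed, $J_{K'}\ge J_K$ with equality at $x$, so a rival on $K'$ is a rival on $K$.

**(F2)** *If $K$ satisfies (i) for $x_N^*$, then every $y\prec_Kx_N^*$ is a rival.* Otherwise $J_K$ and $J_{[N]}$ would agree at both $y$ and $x_N^*$, giving $y\prec_{[N]}x_N^*$.

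A polynomial of degree zero satisfies (ii) only when there is no rival. By (F2), this means that the scenarios in $K$ return $x_N^*$. Hence $s_{N,0}^*=s_N^*$, and $s_{N,d}^*\ge s_{N,d+1}^*\ge q_N^*$ for all $d$.

*Theorem 1:* Fix an integer $d\ge0$, a confidence parameter $\beta\in(0,1)$, and weights $\pi_0,\dots,\pi_N\ge0$ with sum one. Let $C_d:=2\Phi_d(1)-1$ and, for $k=0,\dots,N$,

$$\Psi_{k,d}(v):=\sum_{r=0}^{N-k}\pi_r\frac{\binom{N-k}{r}}{\binom Nr}(1-v)^{2d-r},$$

$$\epsilon_d(k):=\sup\{v\in[0,1):\ \Psi_{k,d}(v)\le C_d/\beta\}.$$

Then, for every $\mathbb P$,

$$\mathbb P^N\{V(x_N^*)>\epsilon_d(s_{N,d}^*)\}\le\beta. \tag{4}$$

⋆

*Proof:* Given in Section III-A. ■

Free weights were introduced for convex programs in [14]. The basic choice is that of *uniform weights*, $\pi_0=0$ and $\pi_1=\dots=\pi_N=1/N$. Since $C_0=1$ and $\binom{N-k}r/\binom Nr=\binom{N-r}k/\binom Nk$, the equation $\Psi_{k,0}(v)=C_0/\beta$ then becomes (3) on setting $m=N-r$. Thus $\epsilon_0=\epsilon$, and (2) is the case $d=0$ of (4).

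For uniform weights and any $d$, we show in Section III-D that

$$\Psi_{k,d}(v)\ge\frac{(1-v)^{2d}}{2N}\,e^{N\,\mathrm{kl}(k/N,v)}\qquad\text{for }\frac{k+1}N\le v<1, \tag{5}$$

and that, if $N\ge2d+2$,

$$\epsilon_d(k)\le\frac{k}{N-2d}+\sqrt{\frac{\ln(2N^{2d+1}C_d/\beta)}{2(N-2d)}}. \tag{6}$$

For fixed $d$ and $\beta$, the new certificate is therefore at most $s_{N,d}^*/N+O(\sqrt{\ln N/N})$. By contrast, let $e$ be any nondecreasing function that can replace $\epsilon$ in (2) for all programs, with $\beta<1/2$. Then

$$e(k)\ge k/N\quad\text{for all }k. \tag{7}$$

To see this, let $\mathcal X$ consist of one design with risk $k/N$. Then $s_N^*$ is binomial with median $k$, so $e(k)<k/N$ would give a failure probability of at least $1/2$. Consequently, (4) beats every such certificate, including the sharp ones of [7], as soon as $s_N^*-s_{N,d}^*$ exceeds a suitable multiple of $\sqrt{N\ln N}$.

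The degree can be selected a posteriori. Use a parameter $\beta_d$ at degree $d$, with $\sum_d\beta_d\le\beta$. Then $V(x_N^*)\le\min_d\epsilon_d(s_{N,d}^*)$ with confidence $1-\beta$. With $\beta_0=0.99\beta$, say, almost nothing is lost when higher degrees do not help. The term $d=0$ may also be replaced by any certificate of [7] at level $\beta_0$.

The next proposition gives two simple ways of finding $d$-supports. A set of indices $F$ is *shattered* by a family of patterns if their restrictions to $F$ exhaust $\{0,1\}^F$.

*Proposition 1:* Let $K$ contain the indices of the scenarios violated by $x$. Then $K$ is a $d$-support of $x$ in each of the following cases:

(a) there is $H\subseteq[N]\setminus K$ with $|H|\le d$ such that every rival violates some $\delta_i$ with $i\in H$;

(b) the patterns of $x$ and of its rivals shatter no set of $d+1$ indices outside $K$. This holds, in particular, if there are fewer than $2^{d+1}$ such patterns. ⋆

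*Proof:* In case (a), take $p=\prod_{i\in H}(1-z_i)$.

Case (b) is the known bound of the interpolation degree by the VC dimension [15], [16], whose proof we recall. The polynomial $\prod_{i\notin K}(1-z_i)$ equals $1$ at $z(x)$ and $0$ at the pattern of every rival. If $F\subseteq[N]\setminus K$ and $|F|>d$, some $\zeta\in\{0,1\}^F$ is not realized. Then $\prod_{i\in F}(z_i-1+\zeta_i)$ vanishes on all the patterns concerned. On these patterns, $\prod_{i\in F}z_i$ is thus a combination of multilinear monomials of lower degree in the same variables. Repeated substitution brings the degree down to $d$. ■

*Remark 1 (Using the theorem without computing $s_{N,d}^*$):* Since $\Psi_{k,d}$ is nonincreasing in $k$, the function $\epsilon_d$ is nondecreasing. The size of any $d$-support can therefore be used in (4). For $x_N^*$, condition (a) is checked by one optimization: keep the scenarios in $K$ as relaxed constraints, impose those in $H$ as hard constraints, and verify that the solution is unchanged. Condition (b) may need no computation at all. For instance, $s_{N,d}^*=q_N^*$ whenever the sets $\{\delta:f(x,\delta)>0\}$, $x\in\mathcal X$, have VC dimension at most $d$. Section IV shows that the degree can also be far below the VC dimension. ⋆

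### B. Certifying designs that are not optimal

Non-convex solvers often return a local or an approximate minimizer, to which (2) does not apply. Definition 1 makes sense for every design, and this leads to the following result. It does not require (1) to have a solution.

*Theorem 2:* Fix integers $d\ge0$ and $0\le k<N$, and a level $v\in(k/N,1)$. For every $\mathbb P$, the probability that some $x\in\mathcal X$ with $V(x)>v$ has a $d$-support of size at most $k$ does not exceed

$$\Phi_d(1-v)\,e^{-N\,\mathrm{kl}(k/N,v)}.$$

⋆

*Proof:* Given in Section III-B. ■

The design may be produced from the data by any method. Unlike in Theorem 1, $k$ is fixed in advance, and a union bound over $k$ removes this restriction at the cost of a factor $N$.

### C. The price of the degree

The factor $C_d$ is of order $N^d$. It produces a margin of order $\sqrt{d\ln N/N}$ above $k/N$, whose leading constant can be determined exactly.

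*Theorem 3:* Fix $d\ge1$ and $\beta\in(0,1)$. Let $k_N$ be integers with $k_N/N\to\kappa\in(0,1)$, and put

$$\sigma_N:=\sqrt{2\kappa(1-\kappa)\,d\,\frac{\ln N}{N}}.$$

(a) Let $\pi$ be the average of the binomial distributions with $N$ trials and success probabilities $l/\sqrt N$, $l=1,\dots,\lceil\ln N\rceil$. Then

$$\epsilon_d(k_N)\le k_N/N+(1+o(1))\sigma_N.$$

(b) Let $e_N$ be nondecreasing functions such that $\mathbb P^N\{V(x_N^*)>e_N(s_{N,d}^*)\}\le\beta$ for every program (1) and every $\mathbb P$. Then

$$e_N(k_N)\ge k_N/N+(1-o(1))\sigma_N.$$

⋆

*Proof:* Given in Section III-C. ■

## III. Proofs

### A. Proof of Theorem 1

As in the theory behind (2), we compare the sample with its subsamples. The difficulty is that a subsample containing a $d$-support no longer determines the solution, so the omitted scenarios are not an independent test of it. The lemma below replaces this independence.

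Fix $r\in[N]$ and the values of $\delta_{r+1},\dots,\delta_N$, and write $\prec$ for the total order $\prec_{\{r+1,\dots,N\}}$. For $t\in\Delta^r$, let $z(y;t)$ be the pattern of $y$ on the sample $(t_1,\dots,t_r,\delta_{r+1},\dots,\delta_N)$. Given $\theta_1,\dots,\theta_n\in\Delta$ and $a\in[n]^r$, put

$$\theta_a:=(\theta_{a_1},\dots,\theta_{a_r}),\qquad A(y):=\{l\in[n]:\ f(y,\theta_l)\le0\}.$$

*Lemma 1:* Let $\mathcal E\subseteq[n]^r$. Suppose that each $a\in\mathcal E$ is assigned a design $x_a$ and a polynomial $p_a$ of degree at most $d$ such that:

(i) $a\in A(x_a)^r$;

(ii) $p_a(z(x_a;\theta_a))\ne0$;

(iii) $p_a(z(x_b;\theta_a))=0$ whenever $b\in\mathcal E$ and $x_b\prec x_a$.

Then, for every $g\in[n]$,

$$\sum_{a\in\mathcal E}\max\{g,|A(x_a)|\}^{-r}\le\Phi_d(g/n).$$

⋆

*Proof:* We first replicate the indices, so as to treat sets $A(y)$ of different sizes together. Let $M=n!$ and $m(y)=M/\max\{g,|A(y)|\}$, which is an integer. Define

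$$\Omega:=[n]\times[M/g],\qquad\Omega_y:=A(y)\times[m(y)].$$

Then $\Omega_y\subseteq\Omega$, $|\Omega_y|\le M$ and $|\Omega|=Mn/g$. Identify the elements of $\Omega$ with distinct real numbers. For $\omega\in\Omega_y$, let $L_{y,\omega}$ be the Lagrange polynomial that equals $1$ at $\omega$ and $0$ on the rest of $\Omega_y$. Its degree is less than $M$.

Let $\mathcal S$ be the set of tuples $\alpha\in\Omega^r$ whose first components form a tuple $a\in\mathcal E$ and which satisfy $\alpha\in\Omega_{x_a}^r$. By (i),

$$|\mathcal S|=\sum_{a\in\mathcal E}m(x_a)^r=M^r\sum_{a\in\mathcal E}\max\{g,|A(x_a)|\}^{-r}. \tag{8}$$

For $\alpha,\alpha'\in\mathcal S$, with first components $a$ and $b$ respectively, define

$$G_{\alpha,\alpha'}:=p_a(z(x_b;\theta_a))\prod_{i=1}^rL_{x_b,\alpha'_i}(\alpha_i).$$

*The matrix $G$ is invertible.* Group its rows and columns by the associated design, and order the groups by $\prec$. If $x_b\prec x_a$, the entry is zero by (iii), so $G$ is block triangular. If $x_b=x_a$, then $\alpha$ and $\alpha'$ both lie in $\Omega_{x_a}^r$. The product of Lagrange polynomials is then $1$ for $\alpha=\alpha'$ and $0$ otherwise. By (ii), each diagonal block is a diagonal matrix with nonzero diagonal entries. Hence $\operatorname{rank}G=|\mathcal S|$.

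*The rank of $G$ is at most $M^r\Phi_d(g/n)$.* On binary vectors we can write

$$p_a(z)=\sum_{F\subseteq[N],\ |F|\le d}c_F(a)\prod_{i\in F}z_i.$$

Accordingly $G=\sum_FG^F$, where

$$G^F_{\alpha,\alpha'}=c_F(a)\prod_{i\in F}z_i(x_b;\theta_a)\prod_{i=1}^rL_{x_b,\alpha_i'}(\alpha_i).$$

Fix $F$, let $j=|F\cap[r]|$, and view a column of $G^F$ as a function of $\alpha$. The factor $c_F(a)$ is the same in all columns. The factor $z_i(x_b;\theta_a)$ depends only on $\alpha_i$ if $i\le r$, and is constant if $i>r$. Thus the column has the form $c_F(a)\prod_{i=1}^r\phi_i(\alpha_i)$. Here $\phi_i$ is some function on $\Omega$ for the $j$ indices in $F\cap[r]$, and a polynomial of degree less than $M$ for the other $r-j$ indices. All such columns lie in one space of dimension at most

$$|\Omega|^jM^{r-j}=M^r(n/g)^j\le M^r(n/g)^{|F|}.$$

Summing over $F$ gives $\operatorname{rank}G\le M^r\Phi_d(g/n)$. Comparison with (8) proves the lemma. ■

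For $T\subseteq[N]$, let $E_T$ be the event that $[N]\setminus T$ is a $d$-support of $x_N^*$. Write $U:=1-V(x_N^*)$. We claim that, for $|T|=r$ and $\gamma\in(0,1]$,

$$\mathbb E\big[\mathbf 1_{E_T}\max\{\gamma,U\}^{-r}\big]\le\Phi_d(\gamma). \tag{9}$$

This is trivial for $r=0$. For $r\ge1$, by symmetry we may take $T=[r]$. Fix $\delta_{r+1},\dots,\delta_N$, let $E\subseteq\Delta^r$ be the corresponding section of $E_T$, and let $x(t)$ be the solution when the first $r$ scenarios are $t$.

Draw $\theta_1,\dots,\theta_n$ independently from $\mathbb P$, with $n\ge r$. Set $\mathcal E=\{a:\theta_a\in E\}$ and $x_a=x(\theta_a)$, and let $p_a$ be a polynomial provided by Definition 1. Conditions (i) and (ii) of the lemma hold by that definition. Condition (iii) holds because, by (F2), every design $y\prec x_a$ is a rival.

Apply the lemma with $g=\lceil\gamma n\rceil$, discard the tuples $a$ with repeated entries, and take expectations. The remaining terms are identically distributed. With $t=(\theta_1,\dots,\theta_r)$, we obtain

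$$\frac{n(n-1)\cdots(n-r+1)}{n^r}\ \mathbb E\left[\mathbf 1_E(t)\max\Big\{\frac gn,\frac{|A(x(t))|}n\Big\}^{-r}\right]\le\Phi_d(\gamma).$$

Given $t$, the law of large numbers yields $|A(x(t))|/n\to1-V(x(t))$. The integrand is at most $\gamma^{-r}$, so we may let $n\to\infty$ under the expectation. Integrating over $\delta_{r+1},\dots,\delta_N$ proves (9).

We next eliminate $\gamma$. Powers of $U$ at $U=0$ are understood as limits in $[0,\infty]$, and $0\cdot\infty=0$. For $d\ge1$,

$$\int_0^12d\,\gamma^{2d-1}\max\{\gamma,U\}^{-r}\,\mathrm d\gamma\ge U^{2d-r}.$$

For $U>0$ this follows by restricting the integral to $\gamma\le U$, and for $U=0$ by monotonicity of the left side in $U$. Moreover,

$$\int_0^12d\,\gamma^{2d-1}\Phi_d(\gamma)\,\mathrm d\gamma=\sum_{j=0}^d\binom Nj\frac{2d}{2d-j}\le C_d.$$

Hence (9) gives

$$\mathbb E\big[\mathbf 1_{E_T}U^{2d-r}\big]\le C_d. \tag{10}$$

For $d=0$, (10) follows from (9) by letting $\gamma\downarrow0$.

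Finally, consider

$$W:=\sum_{r=0}^N\frac{\pi_r}{\binom Nr}\sum_{|T|=r}\mathbf 1_{E_T}U^{2d-r}.$$

By (10), $\mathbb E W\le C_d$. Let $K$ be a $d$-support of $x_N^*$ of size $k=s_{N,d}^*$. By (F1), $E_T$ occurs for each of the $\binom{N-k}r$ sets $T$ of size $r$ that are disjoint from $K$. Therefore $W\ge\Psi_{k,d}(V(x_N^*))$. If $V(x_N^*)>\epsilon_d(k)$, the right side is at least $C_d/\beta$, by the definition of $\epsilon_d(k)$ and by a limit when $V(x_N^*)=1$. Markov's inequality yields (4). □

### B. Proof of Theorem 2

For $T\subseteq[N]$, let $E_T'$ be the event that $[N]\setminus T$ is a $d$-support of some design with risk greater than $v$. We show that, for $|T|=r$,

$$\mathbb P^N(E_T')\le(1-v)^r\,\Phi_d(1-v). \tag{11}$$

As before, we may assume that $r\ge1$ and $T=[r]$. Fix $\delta_{r+1},\dots,\delta_N$ and draw $\theta_1,\dots,\theta_n$ independently from $\mathbb P$. Put $g=\lceil(1-v)n\rceil$.

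Let $\mathcal E$ consist of the tuples $a$ with the following property: when the first $r$ scenarios are $\theta_a$, the set $\{r+1,\dots,N\}$ is a $d$-support of some design $w_a$ with $|A(w_a)|\le g$. For each $a\in\mathcal E$, choose one such $w_a$ and a corresponding polynomial $p_a$.

Let $x_a$ be the $\prec$-least element $y$ of the finite set $\{w_b:b\in\mathcal E\}$ for which $p_a(z(y;\theta_a))\ne0$. It exists because $w_a$ qualifies. Conditions (ii) and (iii) of Lemma 1 hold by construction. Condition (i) is clear if $x_a=w_a$. Otherwise $x_a\prec w_a$, and $x_a$ is not a rival of $w_a$ because $p_a$ does not vanish at its pattern. So $x_a$ violates none of the first $r$ scenarios, which is (i).

Since $|A(x_a)|\le g$ for all $a\in\mathcal E$, the lemma gives $|\mathcal E|\le g^r\Phi_d(1-v)$. By exchangeability,

$$\Pr\{(1,\dots,r)\in\mathcal E\}\le\frac{g^r\,\Phi_d(1-v)}{n(n-1)\cdots(n-r+1)}.$$

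Suppose that $(\theta_1,\dots,\theta_r)$ lies in the section of $E_T'$, and fix a design that witnesses this. Its risk exceeds $v$, so by the law of large numbers $(1,\dots,r)\in\mathcal E$ with conditional probability tending to one. Fatou's lemma and integration over $\delta_{r+1},\dots,\delta_N$ give (11).

Now take the binomial weights $\pi_r=\binom Nr\eta^r(1-\eta)^{N-r}$. By the binomial theorem,

$$\Psi_{k,0}(v)=(1-\eta)^k\Big(1+\frac{\eta v}{1-v}\Big)^{N-k}. \tag{12}$$

This expression is maximized at $\eta=1-k/(Nv)$, where it equals $e^{N\,\mathrm{kl}(k/N,v)}$. With this $\eta$, consider

$$\sum_{r=0}^N\frac{\pi_r}{\binom Nr}\sum_{|T|=r}\mathbf 1_{E_T'}(1-v)^{-r}.$$

Its expectation is at most $\Phi_d(1-v)$ by (11). On the event in the theorem, it is at least $\Psi_{k,0}(v)$ by (F1). Markov's inequality concludes the proof. □

### C. Proof of Theorem 3

Write $k=k_N$ and $v=k/N+\lambda\sigma_N$, with $\lambda>0$ fixed. A Taylor expansion gives

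$$N\,\mathrm{kl}(k/N,v)=(\lambda^2d+o(1))\ln N.$$

*Part (a).* Let $\lambda>1$. The maximizer $\eta^*=1-k/(Nv)$ of (12) is of order $\sqrt{\ln N/N}$. For large $N$, some grid point $\eta=l/\sqrt N$ is therefore within $N^{-1/2}$ of it. Near $\eta^*$, the logarithm of (12) has second derivative $O(N)$ in $\eta$. Replacing $\eta^*$ by $\eta$ thus loses only a constant factor. Keeping this one component of $\pi$, we get

$$\Psi_{k,d}(v)\ge\frac{(1-v)^{2d}}{\lceil\ln N\rceil}(1-\eta)^k\Big(1+\frac{\eta v}{1-v}\Big)^{N-k}\ge N^{\lambda^2d-o(1)}.$$

For large $N$ this exceeds $C_d/\beta=O(N^d)$. For fixed $\eta$, the logarithmic derivative in $v$ of the middle expression is at least $((N-k)\eta-2d)/(1-v)$, which is positive for large $N$. So $\Psi_{k,d}>C_d/\beta$ on the whole interval $[v,1)$, and $\epsilon_d(k)\le v$. Since $\lambda>1$ is arbitrary, (a) follows.

*Part (b).* Let $\lambda<1$. In the spirit of the lower bound for agnostic compression in [17], we let $d$ scenarios name one among many independent tests.

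Put $\tau=1/\ln N$, $m=\lfloor N/\ln^3N\rfloor$ and $v'=v/(1-\tau)$. Let $\mathcal X$ be the family of subsets of $[m]$ with $d$ elements, so that $|\mathcal X|=N^{d-o(1)}$. Let $c=0$ and let $f$ take values in $\{0,1\}$. Then (1) minimizes the number of violations. Scenarios are of two kinds:

- With probability $\tau$, the scenario is a *tag* $j$, uniform on $[m]$. It is violated by $x$ exactly when $j\in x$.
- Otherwise, it is a vector $(b_x)_{x\in\mathcal X}$ of independent Bernoulli variables with mean $v'$. It is violated by $x$ exactly when $b_x=1$.

Every design has risk $v+\tau d/m>v$.

Each tag has expected count $(1+o(1))\ln^2N$. By the Chernoff and union bounds, with probability tending to one every tag occurs at least once and at most $3\ln^2N$ times. By Chebyshev's inequality, with probability tending to one there are at most $n:=\lfloor(1-\tau)N+\sqrt N\rfloor$ vector scenarios. Condition on positions and values of the tags for which both statements hold.

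The numbers $Y_x$ of vector scenarios violated by the designs $x$ are then independent. Each is stochastically dominated by a binomial variable $Y$ with parameters $n$ and $v'$. Let $k'=k-\lceil3d\ln^2N\rceil$, so that $nv'-k'=(1+o(1))\lambda N\sigma_N$. By Stirling's formula, uniformly over the integers $j\in[k'-\sqrt N,k']$,

$$\Pr\{Y=j\}=\Theta(N^{-1/2})\,e^{-n\,\mathrm{kl}(j/n,v')}=N^{-1/2-\lambda^2d+o(1)}.$$

Hence $\Pr\{Y_x\le k'\}\ge N^{-\lambda^2d-o(1)}$. Since $\lambda<1$ and $|\mathcal X|=N^{d-o(1)}$, with probability tending to one some design has $Y_x\le k'$. This design violates at most $k$ scenarios, so $q_N^*\le k$.

For each $j\in x_N^*$, pick an index $i_j$ at which the tag $j$ occurs. The monomial $\prod_{j\in x_N^*}z_{i_j}$ has degree $d$. It equals $1$ at the pattern of $x_N^*$ and $0$ at that of every other design. Thus $s_{N,d}^*=q_N^*\le k$ with probability tending to one, while $V(x_N^*)>v$ always. The assumption on $e_N$ forces $e_N(k)>v$ for all large $N$. Since $\lambda<1$ is arbitrary, (b) follows. □

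### D. Proof of (5) and (6)

Let $B$ be binomial with parameters $N$ and $v$. Decomposing according to the time of the $(k+1)$-th success gives

$$\Pr\{B>k\}=\sum_{m=k}^{N-1}\binom mkv^{k+1}(1-v)^{m-k}.$$

With uniform weights, therefore,

$$\Psi_{k,d}(v)=(1-v)^{2d}\,\frac{\Pr\{B>k\}}{Nv\,\Pr\{B=k\}}.$$

If $Nv\ge k+1$, then $\Pr\{B>k\}\ge1/2$. Also, $\Pr\{B=k\}\le e^{-N\,\mathrm{kl}(k/N,v)}$. This proves (5).

For (6), put $N'=N-2d$ and $u=k/N'$. We may assume that $k<N'$, so $1-u\ge1/N$. Let $v<1$ exceed the right side of (6). The square root in (6) is at least $1/N$, so (5) applies. Since $k/N$ maximizes $w\mapsto w^k(1-w)^{N-k}$, Pinsker's inequality gives

$$(1-v)^{2d}e^{N\,\mathrm{kl}(k/N,v)}\ge(1-u)^{2d}e^{N'\,\mathrm{kl}(u,v)}\ge N^{-2d}e^{2N'(v-u)^2}>\frac{2NC_d}\beta.$$

By (5), $\Psi_{k,d}(v)>C_d/\beta$, which proves (6). □

## IV. Example

A sensor is to be pointed so as to avoid an interferer whose direction is uncertain. Directions are points of a circle of length one, identified with $[0,1)$. Let $c=0$, let $f(x,\delta)=1$ if the circular distance between $x$ and $\delta$ is less than $0.05$, and let $f(x,\delta)=0$ otherwise. Ties go to the smallest $x$. We take $\mathbb P$ uniform, so that every design has risk $0.1$. The certificates do not use this information.

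For any $K$, the average over $x$ of the number of violated scenarios in $K$ is $|K|/10$. The minimum is thus at most $|K|/10$. Applying this to $[N]$ and to a smallest $0$-support gives

$$q_N^*\le N/10,\qquad s_N^*\ge10\,q_N^*.$$

By the Glivenko–Cantelli theorem, $q_N^*/N\to0.1$ almost surely, so $s_N^*/N\to1$. By (7), every nondecreasing distribution-free certificate based on $s_N^*$, with $\beta<1/2$, becomes vacuous in the limit.

On the other hand, as $x$ goes around the circle, its pattern on three given scenarios changes at six points, which are almost surely distinct. At most six patterns arise, so no three scenarios are shattered. Proposition 1(b) gives $s_{N,2}^*=q_N^*$ almost surely, and by (6) the certificate of degree two is at most $0.1+O(\sqrt{\ln N/N})$.

For a numerical comparison, take $N=10^5$, $\beta=10^{-7}$ and uniform weights. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function is uniformly within $0.0075$ of the true one, except with probability at most $2e^{-2N(0.0075)^2}<10^{-4}$. On this event $q_N^*\ge8500$, and we obtain the following values.

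| Degree | Complexity | Certified bound on the risk |
|---|---|---|
| $0$ (as in [4], [7]) | at least $85\,000$ | at least $85\%$ |
| $2$ (Theorem 1) | at most $10\,000$ | at most $11\%$ |

The last entry follows from (5). Indeed, $C_2=N^2+N+1$ and $\ln(2NC_2/\beta)<51.4$, while $N\,\mathrm{kl}(0.1,v)+4\ln(1-v)$ exceeds $52$ at $v=0.11$ and increases thereafter.

The small VC dimension of this problem is not essential. Enlarge the design to $(x,w)$, with $w\in\ell^2$, cost $\|w-w_0\|^2$ for a given $w_0$, and ties broken first by $x$. With probability $1/2$, let the scenario be an interferer as above. Otherwise, let it be a Gaussian vector $\psi\in\ell^2$ with injective covariance, for which $f=\langle w,\psi\rangle-1$. The observed vectors are almost surely linearly independent, so the designs shatter about $N/2$ scenarios. Moreover, the averaging argument applied to the interferers gives $s_N^*-q_N^*\ge(0.45-o(1))N$ almost surely.

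Let $(x^*,w^*)$ be the solution, and let $K$ consist of the violated scenarios and of the vectors with $\langle w^*,\psi\rangle=1$. The objective is the sum of a part in $x$ and a strictly convex part in $w$. The vectors outside $K$ are strictly satisfied at $w^*$, so $w^*$ remains the unique minimizer of the second part when they are dropped. Hence, for any rival $(x,w)$, the direction $x$ must beat $x^*$ on the interferers in $K$. By (F2), it is a rival in the pointing problem, and the quadratic polynomial for that problem separates it from the solution.

Thus $s_{N,2}^*\le|K|$ almost surely. Theorem 1 certifies this non-convex, infinite-dimensional design by counting only the violated scenarios and the active linear constraints.
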